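# EFFICIENT INTERACTION DETECTION WITH ALMOST AS MANY RESPONSES AS OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we estimate the index of the multivariate adaptive varying index model when the number of responses $r$ grows with the sample size $n$ and the error covariance is unrestricted. Fan, Zhu and Ma (2019) obtained root-$n$ normality for fixed $r$. We construct an estimate that is asymptotically normal at rate $(n-r)^{1/2}$ whenever $n-r\to\infty$, however slowly. We assume bounded nondegenerate covariates, $d$ well identified indices, unknown links of smoothness above $\max(1,d/2)$, and a bounded total signal-to-noise ratio. For diverging $r$, the errors are linear images of independent variables with bounded moments, and either the model has an intercept or these variables have zero third moments. The limiting variance is explicit. For normal errors it is the exact local minimax risk among all estimates, and uniform consistency is impossible when $n-r$ is bounded above. We also give a Wald test for interactions and, under a separation condition, a consistent choice of the structural dimension.

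KEY WORDS: central mean subspace; interaction detection; local minimax risk; many responses; sufficient dimension reduction.

## 1. INTRODUCTION

Many studies record a large number of outcomes on each subject. A covariate may act weakly on every outcome and still have an appreciable joint effect. Let $y\in\mathbb R^r$ be the response, $x=(X_1,\dots,X_p)^T$ the covariates and $z=(Z_1,\dots,Z_q)^T$ the controlling variables. Partial mean dimension reduction (Li, Cook and Chiaromonte, 2003) looks for a $p\times d$ matrix $\beta$ such that $E(y\mid x,z)$ depends on $x$ only through $\beta^Tx$. To describe interactions between $x$ and $z$, Fan, Zhu and Ma (2019) introduced the multivariate adaptive varying index model
$$E(y\mid x,z)=\sum_{j=1}^q m_j(\beta^Tx)Z_j, \tag{1.1}$$
with unknown links $m_j$. Their Theorem 1 gives root-$n$ normality of a weighted profile least squares estimate. Their Theorem 2 recommends the weight $\Sigma^{-1}$, the inverse error covariance.

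This theory keeps $r$ fixed. To our knowledge, so does the related efficiency theory for central mean subspaces (Ma and Zhu, 2014; Zhu and Zhong, 2015; Zhang, Zhu and Ma, 2017). Tian, Wu and Feng (2025) allow many responses in an index model. They obtain error bounds when the error components are i.i.d. and the covariates are normal or have a known score function.

Proportional asymptotics are better understood in linear models. Examples are instrumental variable regression with many instruments (Bekker, 1994; Chioda and Jansson, 2009; Kolesár, 2018) and canonical correlation analysis with a signal of finite rank (Bao et al., 2019; Bykhovskaya and Gorin, 2023). In (1.1) the links are unknown and the rank of the signal may diverge.

In the present article we extend the normality theorem to the whole range $n-r\to\infty$, under conditions (C1)–(C4) of Section 2. These require smooth links, a well identified index, a bounded total signal-to-noise ratio and, for diverging $r$, errors with an independent component structure. Two things change. The sample size $n$ is replaced by $n-r$, and in the information matrix the weight $\Sigma^{-1}$ is replaced by
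$$\Sigma^{-1}-\{\Sigma+(n/r)\Sigma_m\}^{-1}, \tag{1.2}$$
where $\Sigma_m$ is the second moment matrix of $E(y\mid x,z)$. For normal errors we prove that neither change can be avoided in the local minimax sense.

Several ingredients come from earlier work. The degrees-of-freedom correction of a projection, and variance inflation of the type (1.2), are familiar from Bekker (1994). Our score is orthogonalized as in Ma and Zhu (2014). We shrink a bandwidth along an iteration, as Hristache et al. (2001) do, and use Le Cam's discretization (van der Vaart, 1998, Section 5.7). The random matrix argument adapts the method of perpendiculars of Girko (1979). The lower bound combines normal random effects (Chamberlain and Imbens, 2004) with the triangular transformations and unequal prior weights of Giri and Kiefer (1964).

Section 2 gives the estimate and the theorems, Section 3 an example, and Section 4 some remarks. The proofs are in the Supplement, which follows the references.

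## 2. METHODOLOGY DEVELOPMENT

The dimensions $p,q,d$ are fixed, $r=r_n$, and
$$N=n-r,\qquad c=r/n.$$
We write $|\cdot|$ for the Euclidean or Frobenius norm. As in Fan, Zhu and Ma (2019), let $\beta=(I_d,\beta_{-d}^T)^T$. Put $\theta=\mathrm{vec}(\beta_{-d})\in\mathbb R^k$, $k=(p-d)d$, and $U_\theta=\beta^Tx$. The coordinate $a=(j,l)$ of $\theta$ is the coefficient of $X_j$ in the $l$th index.

Let $\theta_0$ be an interior point of a known compact cube $\Theta$, and write $U=U_{\theta_0}$. We observe an i.i.d. sample from
$$y=\Lambda_n\{M_n(U_{\theta_n})z+\xi\},\qquad \theta_n=\theta_0+O(N^{-1/2}). \tag{2.1}$$
Here $\Lambda_n$ is an arbitrary unknown invertible matrix, $\Sigma=\Lambda_n\Lambda_n^T$, and the columns of the $r\times q$ matrix $\Lambda_nM_n$ are the links in (1.1).

Let $Y$ be the $n\times r$ response matrix and $Q$ the projection onto the orthogonal complement of its column space. We use the responses only through
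$$H=I_n-(n/N)Q.$$
This matrix does not depend on $\Lambda_n$, so $\Sigma$ is never estimated.

Fix $s>s'>\max(1,d/2)$. Let $\tau=1/\log\log N$, and let $b$ be the largest power of two not exceeding $1/\log N$. Put $b_0=b^{4s}$ and $\delta_t=2^{-t}b^{3s}$. Let $h_t$ be the largest power of two not exceeding $\delta_t^{1/s'}$, and let $t_*$ be the first $t\ge0$ with $\delta_t\le N^{-1/2}$.

We first define a pilot estimate. Cubes of side $h$ will always be of the form $\mathcal C=u_{\mathcal C}+[0,h)^d$ with $u_{\mathcal C}\in h\mathbb Z^d$. Let $\mathbf Z_\theta$ have the columns $\{n^{-1/2}1(U_{\theta,i}\in\mathcal C)Z_{ij}\}_{i\le n}$, for $j\le q$ and cubes of side $b_0$. The pilot $\tilde\theta$ maximizes
$$\mathcal L(\theta)=\mathrm{tr}(P_\theta H),\qquad P_\theta=\mathbf Z_\theta(\mathbf Z_\theta^T\mathbf Z_\theta+b_0^{p+2}I)^{-1}\mathbf Z_\theta^T, \tag{2.2}$$
over $\Theta\cap b_0\mathbb Z^k$.

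We next define an update. Let $\psi$ list the monomials in $d$ variables of degree at most $\lceil s\rceil-1$. For $U_{\theta,i}$ in a cube $\mathcal C$ of side $h$, put $\psi_i=\psi\{(U_{\theta,i}-u_{\mathcal C})/h\}\otimes z_i$. Let $\Pi_{\theta,h}$ be the $n\times n$ projection that regresses a vector on $\psi_i$ separately in each cube. Call $\mathcal C$ *regular* if
$$(nh^d)^{-1}\sum_{i:\,U_{\theta,i}\in\mathcal C}\psi_i\psi_i^T\ge\tau I.$$

For $v\in\mathbb R^n$, write $(\Pi_{\theta,b}v)_i=\pi(U_{\theta,i})^Tz_i$ with $\pi$ piecewise polynomial. For $a=(j,l)$, set $(\mathcal D_av)_i=X_{ij}\,\partial_l\pi(U_{\theta,i})^Tz_i$ on regular cubes of side $b$, and zero elsewhere. For $0\le\rho\le1$, let
$$\nu(\rho)=(1-\rho)\{\rho+c(1-\rho)\},\qquad \omega(\rho)=\rho/\{\nu(\rho)+\tau\},$$
and extend $\omega$ continuously by constants. At stage $t$, define
$$L_a=(I-\Pi_{\theta,h_t})\mathcal D_a,\qquad \hat R=\Pi_{\theta,b}H\Pi_{\theta,b},\qquad \hat W=\omega(\hat R),$$
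$$\Psi_a=\mathrm{tr}(\hat WL_a^TH),\qquad \hat J_{aa'}=\mathrm{tr}(\hat WL_a^TL_{a'}\hat R),\qquad \theta^+=\theta+\hat J^{-1}\Psi. \tag{2.3}$$
Functions of symmetric matrices act on the eigenvalues, and $\theta^+=\theta$ if $\hat J$ is singular.

Start from $\tilde\theta$. For $t=0,\dots,t_*$, round the current value to the nearest point of $\delta_t\mathbb Z^k$ and apply (2.3). The last output is our estimate $\hat\theta$.

We use the following conditions, in which $\kappa$ and $L_0$ are positive constants.

**(C1)** (*The Covariates*) The law of $(x,z)$ is fixed and has bounded support. The index $U$ has a bounded density $f_U$, and $\Omega(U)=E(zz^T\mid U)\ge\kappa I$.

**(C2)** (*The Links*) $\|M_n\|_s\le L_0$. Here $\|\cdot\|_s$ is the Hölder norm of order $s$, built from Frobenius norms of the derivatives up to order $\lceil s\rceil-1$. It is taken on a fixed compact cube whose interior contains the supports of all $U_\theta$, $\theta\in\Theta$.

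**(C3)** (*The Identification*) Let $\mathcal E_n(\theta)=\inf_{M'}E|M_n(U)z-M'(U_\theta)z|^2$, the infimum being over measurable $M'$. Then $\mathcal E_n(\theta)\ge\kappa|\theta-\theta_0|^2$ on $\Theta$.

**(C4)** (*The Errors*) One of the following holds.

(a) $r$ is bounded, $E(\xi\mid x,z)=0$, $E(\xi\xi^T\mid x,z)=I$ and $E(|\xi|^3\mid x,z)\le L_0$.

(b) $\xi$ is independent of $(x,z)$. Its components are independent, with mean zero, variance one and uniformly bounded moments of each order. Either $Z_1\equiv1$ or all their third moments vanish.

Condition (C2) bounds the signal-to-noise ratio summed over the responses, so that evenly spread effects are individually of order $r^{-1/2}$. Condition (C3) says that the population profile criterion grows quadratically away from its minimum. These conditions are not nested with those of Fan, Zhu and Ma (2019). We ask for bounded covariates and smoother links, but for no smoothness of the covariate law and no lower bound on $f_U$.

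For a link $M$, define $G=E\{M(U)zz^TM(U)^T\}$ and
$$B_j(U)=E(X_jzz^T\mid U)\Omega(U)^{-1},\qquad \tilde z_j=X_jz-B_j(U)z,$$
$$D_a=X_j\,\partial_lM(U)z,\qquad \tilde D_a=\partial_lM(U)\tilde z_j .$$
Thus $\tilde D_a$ is the residual of $D_a$ after projection on all functions $M'(U)z$. With $\tilde D$ the $r\times k$ matrix of these columns, let
$$J(M)=E\{\tilde D^TG(G+cI)^{-1}\tilde D\},\qquad J^0(M)=E(\tilde D^T\tilde D).$$
Write $J_n=J(M_n)$ and $J_n^0=J^0(M_n)$. On the scale of $y$, the matrix $G(G+cI)^{-1}$ is the weight (1.2).

**Theorem 1.** *Under (C1)–(C4), if $n-r\to\infty$, then the eigenvalues of $J_n$ are bounded away from zero and infinity, and*
$$(n-r)^{1/2}J_n^{1/2}(\hat\theta-\theta_n)\xrightarrow{d}\mathcal N(0,I_k).$$
*If also $r/n\to0$, then $J_n-J_n^0\to0$.*

When $x$ and $z$ are independent given $U$, we have $\tilde z_j=\{X_j-E(X_j\mid U)\}z$. Then $J_n^0$ is the matrix $A_{\Sigma^{-1}}$ of Fan, Zhu and Ma (2019), and their best variance is retained for every $r=o(n)$. Under general dependence, the projection property gives only $J_n^0\le A_{\Sigma^{-1}}$.

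We next ask whether another estimate can do better. Let $\mathcal P_n(\eta,B)$ consist of all $(\theta,M,\Lambda)$ with $\Lambda$ invertible and
$$|\theta-\theta_0|\le BN^{-1/2},\qquad \|M-M_n\|_{C^1}\le\eta,\qquad \|M\|_s\le2L_0.$$
For a unit vector $w$, define the local minimax risk over all estimates $\check\theta$ by
$$\mathcal R_n(\eta,B)=\inf_{\check\theta}\sup_{\mathcal P_n(\eta,B)}E\min\{N|w^T(\check\theta-\theta)|^2,\,4B^2\}.$$

**Theorem 2.** *Let $\xi\sim\mathcal N(0,I_r)$ be independent of $(x,z)$, and assume (C1).*

*(a) Under (C2) and (C3), if $n-r\to\infty$, then*
$$\lim_{\eta\to0}\limsup_{B\to\infty}\limsup_{n\to\infty}\big|\mathcal R_n(\eta,B)-w^TJ_n^{-1}w\big|=0.$$
*The same holds for the maximum risk of $\hat\theta$ in place of $\mathcal R_n$.*

*(b) Let $n-r$ be bounded above, and let $M_n$ be any fixed bounded link padded with zero rows. Then, for distinct $\theta',\theta''\in\Theta$,*
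$$\liminf_n\ \inf_{\check\theta}\ \sup_{\theta\in\{\theta',\theta''\},\,\Lambda}\mathrm{pr}\big(|\check\theta-\theta|\ge|\theta'-\theta''|/2\big)>0.$$

In this minimax sense, therefore, the variance $(nJ_n^0)^{-1}$ is attainable exactly when $r/n\to0$, and the root-$n$ rate exactly when $\limsup r/n<1$.

For inference, let $\hat J$ be the matrix computed at the last stage.

**Theorem 3.** *Under the conditions of Theorem 1, $\hat J-J_n\xrightarrow{p}0$.*

That a row of $\beta_{-d}$ vanishes, so that the corresponding covariate does not interact with $z$, is a hypothesis of the form $\mathbf Q\theta_n=\mathbf q$. Here $\mathbf Q$ is fixed and has full row rank $q_0$. Theorems 1 and 3 immediately give a Wald test.

**Corollary 1.** *Under the conditions of Theorem 1 and this hypothesis,*
$$N(\mathbf Q\hat\theta-\mathbf q)^T(\mathbf Q\hat J^{-1}\mathbf Q^T)^{-1}(\mathbf Q\hat\theta-\mathbf q)\xrightarrow{d}\chi^2(q_0).$$

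Finally, suppose that $d$ is unknown. For each working dimension $j\le p$, fix a compact cube $\Theta_j$, with $\Theta_d=\Theta$ and $\Theta_p$ a single point. Let $\mathcal L_j$ be the corresponding maximum of (2.2), and let $\hat d$ maximize $\mathcal L_j-j\tau$.

**Theorem 4.** *Assume the conditions of Theorem 1, and that $\mathcal E_n(\theta)\ge\kappa$ for all $j<d$ and $\theta\in\Theta_j$. Then $\mathrm{pr}(\hat d=d)\to1$.*

The complete procedure is as follows.

1. Compute $H$, and obtain $\hat d$ and $\tilde\theta$ from (2.2).
2. Run the $O(\log N)$ rounded updates (2.3).
3. Report $\hat\theta$ with covariance estimate $(N\hat J)^{-1}$.

## 3. AN ILLUSTRATION

Let $x$ be uniform on a centered ball, $z\equiv1$, $d=1$ and $M_n(u)=v_nu$, where $v_n\in\mathbb R^r$ has a fixed nonzero length. By spherical symmetry, $\mathcal E_n(\theta)$ is proportional to the squared distance from the true direction to $\mathrm{span}(\beta)$. Hence (C1)–(C3) hold. By Lemma 1 below, they continue to hold after a small smooth nonlinear perturbation of any rank.

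In the unperturbed example put $\lambda=|v_n|^2E(U^2)$. The optimal variance divided by $(nJ_n^0)^{-1}$ equals
$$\frac{1+c/\lambda}{1-c}.$$
For $\lambda=1$ and $r=n/2$ this ratio is 3. A nominal 95% interval centered at $\hat\theta$ and based on the fixed-$r$ variance would then have limiting coverage of about 74%.

## 4. CONCLUDING REMARKS

Under (C1)–(C4), inference on the index remains possible as long as the number of observations exceeds the number of responses by a diverging amount. No structure on $\Sigma$ is needed, and the limiting variance does not involve the skewness or kurtosis of the errors.

Optimality is proved only for normal errors. We have not treated heteroscedastic errors or an unbounded total signal-to-noise ratio. The tuning sequences were chosen to simplify the proofs, and their finite sample behavior has not been studied.

## SUPPLEMENT: TECHNICAL DETAILS

Constants $C$ do not depend on $n$ or $r$. We write $\varepsilon$ for a bound of the form $CN^{-\gamma}$, where $\gamma>0$ may change from line to line. In particular, $N^{o(1)}\varepsilon$ is again an $\varepsilon$. We use three standard facts.

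- A Lipschitz function of symmetric matrices is Lipschitz in the Frobenius norm, with the same constant.
- If $\xi$ has independent standardized entries with bounded moments, then for each $p'\ge2$, $\|v^T\xi\|_{p'}\le C|v|$ and $\|\xi^TA\xi-\mathrm{tr}A\|_{p'}\le C|A|$ (Whittle, 1960).
- Martingale differences satisfy $\|\sum d_l\|_{p'}^2\le C\sum\|d_l\|_{p'}^2$, by the inequalities of Burkholder and Minkowski.

### S1. The Information Matrix

**Lemma 1.** *Assume (C1). The following hold uniformly in $r$, $c\in(0,1]$ and $\|M\|_s\le L_0$.*

*(i) For each $\eta>0$ there is an orthogonal projection $P$, of rank bounded in terms of $\eta$, with $\|M-PM\|_{C^1}\le\eta$.*

*(ii) $E|1_{[0,\eta]}(G)\tilde D|^2\to0$ as $\eta\to0$.*

*(iii) $J$ is uniformly continuous in the $C^1$ norm, and $J-J^0\to0$ as $c\to0$.*

*(iv) Under (C3), $J\ge C^{-1}I$. Condition (C3) persists, with constant $\kappa/4$, under sufficiently small $C^1$ perturbations.*

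*Proof.* (i) The links and their first derivatives are equicontinuous. Project on the span of the columns of their values on a fine finite net.

(ii) Take any sequence of links and any $\eta_j\to0$, and put $M_j'=1_{[0,\eta_j]}(G_j)M_j$. Apply (i) to $M_j'$ with a fixed accuracy $\eta$, and write $P_jM_j'$ in orthonormal coordinates. By the Arzelà–Ascoli theorem, any subsequence has a further subsequence converging in $C^1$ to some $M^*$. Since $E|P_jM_j'(U)z|^2\le\eta_j\,\mathrm{rank}(P_j)\to0$, (C1) gives $M^*(U)=0$ almost surely.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set, and $U$ has a density. So $\nabla M^*(U)=0$ almost surely. The upper limit of the expectation in (ii) is therefore at most $C\eta^2$, and $\eta$ is arbitrary.

(iii) Replace $\lambda/(\lambda+c)$ by $\lambda/(\lambda+c+\eta^2)$. The change is at most $\eta$ for $\lambda>\eta$, so by (ii) the change in $J$ is uniformly small. The new function has Lipschitz constant at most $\eta^{-2}$, which gives continuity. The second assertion follows from (ii), because $1-\lambda/(\lambda+c)\le c/\eta$ for $\lambda>\eta$.

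(iv) For a unit vector $\alpha$ and a continuous $M'$, use the trial link $M-tM'$ in $\mathcal E(\theta_0+t\alpha)$ and let $t\to0$. This gives $E|D\alpha-M'(U)z|^2\ge\kappa$. Continuous functions are dense in $L^2$, so $J^0\ge\kappa I$. By (ii), for some fixed $\eta$ the eigenvalues of $G$ above $\eta$ contribute at least $\kappa I/2$ to $J^0$. Thus $J\ge\kappa\eta I/(2+2\eta)$.

Finally, $\mathcal E(\theta)^{1/2}$ is a seminorm of $M$ bounded by $C\|M\|_{C^1}|\theta-\theta_0|$. This proves the last claim. ∎

### S2. The Random Projection

Let $F$ be a nonrandom $n\times r$ matrix whose rows have length at most $Cn^{-1/2}$. Let $Y=n^{1/2}F+\Xi$, where the rows of $\Xi$ are independent and satisfy the distributional requirements of (C4)(a) or (b). In case (b) they are identically distributed. Put
$$K=FF^T,\qquad G_n=F^TF,\qquad R=I-(I+K)^{-1}=F(I+G_n)^{-1}F^T.$$
Then $\nu(R)=(K+cI)(I+K)^{-2}$.

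**Lemma 2.** *Let $N\to\infty$.*

*(i) For nonrandom unit vectors $u,v$, $\mathrm{pr}\{|u^T(H-R)v|>N^{-3/10}\}\le\varepsilon$.*

*(ii) Let $A=\sum_\alpha u_\alpha v_\alpha^T$ be nonrandom, with the number of terms and the lengths of the vectors at most $N^{o(1)}$. Assume $|F^Tu_\alpha|\le N^{-1/5}$ and $|u_\alpha|_\infty\le\varepsilon$. In case (b), assume also that $\mathbf 1^Tu_\alpha=0$ for all $\alpha$, or that all third moments vanish. Then, for $t$ in a bounded set,*
$$\Big|E\,e^{\mathrm itN^{1/2}\mathrm{tr}\{A^T(H-R)\}}-e^{-t^2\sigma^2(A)/2}\Big|\le\varepsilon,\qquad \sigma^2(A)=\mathrm{tr}\{A\nu(R)A^T\}+c\,\mathrm{tr}(A^2).$$
*Both bounds are uniform over matrices and vectors obeying the stated bounds.*

*Proof in case (a).* Independent centered variables satisfy the von Bahr–Esseen inequality $E|\sum d_i|^{3/2}\le2\sum E|d_i|^{3/2}$. Hence, outside an event of probability $\varepsilon$, we have $Y^TY/n=I+G_n+O(n^{-0.31})$, and $|\Xi^Tu|\le n^{0.01}|u|$ for each vector $u$ involved. Also $H$ differs from $Y(Y^TY)^{-1}Y^T$ by $O(1/n)$ in operator norm. Substitution gives (i).

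Under the assumptions of (ii), the same substitution gives
$$u_\alpha^T(H-R)v_\alpha=n^{-1/2}u_\alpha^T\Xi(I+G_n)^{-1}F^Tv_\alpha+O(n^{-0.51+o(1)}).$$
After summing and scaling, the leading term is $\sum_i a_i^T\xi_i$, with $\max|a_i|\le\varepsilon$ and $\sum|a_i|^2=\sigma^2(A)+O(\varepsilon)$. Its characteristic function differs from the normal one with the same variance by at most $C\sum|a_i|^3\le\varepsilon$.

*Proof in case (b).*

*Step 1: an exact recursion.* Let $f_l$ and $\Xi_l$ be the columns of $F$ and $\Xi$. Put $\phi_l=|f_l|$, so that $\sum\phi_l^2\le C$. Let $Q_l$ project onto the orthogonal complement of the first $l$ columns of $Y$, and set
$$m_l=n-l,\quad T_l=\frac n{m_l}Q_l,\quad K_l=\sum_{j\le l}f_jf_j^T,\quad S_l=(I+K_l)^{-1},\quad \Delta_l=T_l-S_l.$$
Then $\Delta_0=0$ and $\Delta_r=R-H$.

At step $l$, drop the subscript $l-1$ from $m,Q,T,S,\Delta$ and the subscript $l$ from $f,\phi$. Define
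$$e=n^{-1/2}T\Xi_l,\qquad \chi=\Xi_l^TQ\Xi_l/m-1,\qquad \zeta=1+f^TTf+2f^Te+\chi.$$
When $\zeta>0$, one Gram–Schmidt step gives
$$(1-m^{-1})T_l=T-(Tf+e)(Tf+e)^T/\zeta .$$
Let $g=S_lf$ and $\mathsf B=I-gf^T=S_lS^{-1}$. The Sherman–Morrison formula gives $S_l=\mathsf BS\mathsf B^T+gg^T$. Put
$$\varpi=Tf+e-\zeta g=\mathsf Be+\mathsf B\Delta f-(f^Te+\chi)g.$$
Completing the square yields
$$(1-m^{-1})T_l=S_l+\mathsf B\Delta\mathsf B^T-g(\mathsf Be)^T-(\mathsf Be)g^T+\chi gg^T-\varpi\varpi^T/\zeta. \tag{S.1}$$

*Step 2: proof of (i).* Fix at most $N$ unit vectors, including $n^{-1/2}\mathbf 1$ and the normalized vectors in the statement. Let $\mathcal V_l$ consist of these, the nonzero $f_j$ with $j>l$ after normalization, and, as long as $m_l\ge n^{1/2}$, the coordinate vectors. The sets $\mathcal V_l$ decrease and have at most $2m_l^2$ elements.

Put $\vartheta_l=m_l^{-9/20}$ and $\vartheta=\vartheta_{l-1}$. Let $\mathcal G_j$ be the event that, at every step $l\le j$,
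$$|\chi|\le\vartheta,\qquad \max_{u\in\mathcal V_{l-1}}|u^Te|\le\vartheta, \tag{S.2}$$
$$\max_{u,v\in\mathcal V_l}|u^T\Delta_lv|\le\vartheta_l. \tag{S.3}$$
For large $N$, (S.2) implies $\zeta\ge1/2$. Hence $Q_l$ has rank $m_l$ on $\mathcal G_l$. On $\mathcal G_{l-1}$ we have $|Tu|^2/n=u^TTu/m\le2/m$ for $u\in\mathcal V_{l-1}$. By Whittle's inequalities with $p'$ large, (S.2) then fails with conditional probability at most $Cm^{-2}$.

To treat (S.3) at step $j$, take $u,v\in\mathcal V_j$. For $l\le j$ define
$$u^{(l)}=S_l^{-1}S_ju=u-\sum_{l<i\le j}f_if_i^TS_ju .$$
This is a combination of elements of $\mathcal V_l$ whose coefficients have bounded absolute sum. Moreover $\mathsf B^Tu^{(l)}=u^{(l-1)}$. Write
$$p_u=n^{-1/2}Tu^{(l-1)},\quad e_u=p_u^T\Xi_l,\quad g_u=g^Tu^{(l)}=f^TS_ju,\quad d_u=u^{(l-1)T}\Delta f,$$
and similarly for $v$. Note that $p_u^Tp_v=u^{(l-1)T}Tv^{(l-1)}/m$.

On $\mathcal G_{l-1}$ and (S.2), we have $e_u=O(\vartheta)$, $g_u=O(\phi)$, $d_u=O(\phi\vartheta)$, and
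$$u^{(l)T}\varpi=e_u+d_u-\chi g_u+O(\phi^2\vartheta),\qquad \zeta^{-1}=1-\chi+O(\phi^2+\vartheta^2).$$
Also (S.1) gives $u^{(l)T}T_lv^{(l)}=m\,p_u^Tp_v+O(\phi^2+\vartheta^2)$. Inserting these relations in (S.1),
$$u^{(l)T}\Delta_lv^{(l)}-u^{(l-1)T}\Delta v^{(l-1)}=X_l+X_l'+X_l''+O(\phi^2\vartheta^2+\vartheta^4), \tag{S.4}$$
where
$$X_l=-g_ve_u-(e_ue_v-p_u^Tp_v),\qquad X_l'=-g_ue_v+\chi g_ug_v,$$
$$X_l''=-e_ud_v-e_vd_u+\chi(e_ug_v+e_vg_u+e_ue_v).$$
The remainders sum to $O(m_j^{-4/5})$.

Set the three terms to zero off $\mathcal G_{l-1}$, and let $E_l$ denote expectation given the first $l-1$ columns. Then $E_lX_l=E_lX_l'=0$. The conditional $L^{p'}$ norms of $X_l$ and $X_l'$ are at most $C(\phi m^{-1/2}+m^{-1})$. That of $X_l''$ obeys the same bound with an extra factor $\vartheta$. In terms of the cumulants of an entry of $\Xi_l$,
$$E_l(\chi e_u)=\frac{\mathrm{cum}_3}{m}\sum_iQ_{ii}p_{ui}=O(m^{-1}), \tag{S.5}$$
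$$E_l(\chi e_ue_v)=\frac1m\Big(2p_u^Tp_v+\mathrm{cum}_4\sum_iQ_{ii}p_{ui}p_{vi}\Big)=O(m^{-2}).$$
Thus $\sum_{l\le j}|E_lX_l''|\le Cm_j^{-1/2}$ by the Cauchy–Schwarz inequality. The martingale inequality now gives $\|\sum_{l\le j}(X_l+X_l'+X_l'')\|_{p'}\le Cm_j^{-1/2}$.

Markov's inequality with $p'$ large, and a union over the $O(m_j^4)$ pairs, give $\mathrm{pr}(\mathcal G_{j-1}\setminus\mathcal G_j)\le Cm_j^{-2}$. Hence $\mathrm{pr}(\mathcal G_r^c)\le C/N$, which proves (i).

*Step 3: negligible terms in (ii).* Take $j=r$ and $(u,v)=(u_\alpha,v_\alpha)$. Constants may now be of size $N^{o(1)}$. Since $F^TS_r=(I+G_n)^{-1}F^T$,
$$\sum_lg_u^2\le N^{-2/5},\qquad \max_l|u^{(l)}-u|\le CN^{-1/5}. \tag{S.6}$$
In particular $|S_ru-u|\le\varepsilon$. We claim that, on $\mathcal G_{l-1}$,
$$|p_u|_\infty\le\varepsilon m^{-1/2},\qquad \Big|\mathrm{cum}_3\sum_iQ_{ii}p_{ui}\Big|\le\varepsilon. \tag{S.7}$$

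Suppose first that $m\ge n^{1/2}$. By (S.3), $n^{1/2}p_{ui}=(S_ru)_i+O(\varepsilon)=O(\varepsilon)$. Also $Q_{ii}=(m/n)\{1+O(\vartheta)\}$, because $0\le1-S_{ii}\le K_{ii}\le C/n$. Consequently
$$\sum_iQ_{ii}p_{ui}=\frac mn\mathbf 1^Tp_u+O(\varepsilon),\qquad \mathbf 1^Tp_u=n^{-1/2}\mathbf 1^Tu+O(\varepsilon),$$
and (S.7) follows.

Suppose next that $m<n^{1/2}$. The projections decrease, so comparison with the step at which $m_l=\lceil n^{1/2}\rceil$ gives $Q_{ii}\le3n^{-1/2}$. Since $p_u=Qp_u$, we have $|p_{ui}|\le Q_{ii}^{1/2}|p_u|$. Also $|\sum_iQ_{ii}p_{ui}|\le(m\max_iQ_{ii})^{1/2}|p_u|$. This proves (S.7) again.

By (S.5)–(S.7), $\sum_l|E_lX_l''|\le\varepsilon N^{-1/2}$. The martingales $\sum X_l'$ and $\sum(X_l''-E_lX_l'')$ have variances at most $\varepsilon/N$, by (S.6) and the extra factor $\vartheta$, respectively. Therefore, outside an event of probability $\varepsilon$,
$$N^{1/2}\mathrm{tr}\{A^T(H-R)\}=\sum_l1_{\mathcal G_{l-1}}(\Upsilon_l+\Upsilon_l')+O(\varepsilon), \tag{S.8}$$
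where
$$\Upsilon_l=N^{1/2}\sum_\alpha g_{v_\alpha}e_{u_\alpha},\qquad \Upsilon_l'=N^{1/2}\sum_\alpha(e_{u_\alpha}e_{v_\alpha}-p_{u_\alpha}^Tp_{v_\alpha}).$$

*Step 4: the characteristic function.* Let $w_l=N(\phi^2/m+m^{-2})$, so that $\sum w_l\le C$. On $\mathcal G_{l-1}$, any two of our vectors satisfy
$$m\,p_u^Tp_v=u^TS_r(I+K_{l-1})S_rv+O(\varepsilon).$$
By (S.6), this equals $u^Tv+O(\varepsilon)$ if one of them is some $u_\alpha$. In the second moments of $(\Upsilon_l,\Upsilon_l')$, each term with a third or fourth cumulant is a sum of coordinatewise products containing a factor $p_{u_\alpha}$. By (S.7), such terms are $O(\varepsilon w_l)$. Hence $E_l(\Upsilon_l\Upsilon_l')=O(\varepsilon w_l)$ and $E_l(\Upsilon_l^2+\Upsilon_l'^2)=\sigma_l^2+O(\varepsilon w_l)$, where
$$\sigma_l^2=\frac Nm|AS_rf|^2+\frac N{m^2}\Big[\mathrm{tr}\{AS_r(I+K_{l-1})S_rA^T\}+\mathrm{tr}(A^2)\Big].$$
These numbers are nonrandom, and $\sigma_l^2\ge-\varepsilon w_l$.

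The coefficients of the linear form $\Upsilon_l$ are $O(\varepsilon)$. Its conditional characteristic function is thus within $\varepsilon w_l$ of the normal one. The conditional $L^{p'}$ norms of $\Upsilon_l'$ are $O(\varepsilon)$, and for real $x,y$,
$$|e^{\mathrm i(x+y)}-e^{\mathrm ix}-\mathrm iy+xy+y^2/2|\le C|y|(x^2+y^2).$$
It follows that $E_le^{\mathrm it(\Upsilon_l+\Upsilon_l')}=e^{-t^2\sigma_l^2/2}+O(\varepsilon w_l)$ on $\mathcal G_{l-1}$. The complement of this event contributes at most $N^{-1+o(1)}w_l$ in expectation.

The characteristic functions $\varphi_l$ of the partial sums in (S.8) therefore satisfy $|\varphi_l-e^{-t^2\sigma_l^2/2}\varphi_{l-1}|\le\varepsilon w_l$. Iterating gives $|\varphi_r-e^{-t^2\sum\sigma_l^2/2}|\le\varepsilon$. Finally, by telescoping,
$$N\sum_l\Big\{\frac{f_lf_l^T}{m_l}+\frac{I+K_{l-1}}{m_lm_{l-1}}\Big\}=K+cI,\qquad N\sum_l\frac1{m_lm_{l-1}}=c.$$
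So $\sum\sigma_l^2=\sigma^2(A)+O(\varepsilon)$, and (ii) follows. ∎

### S3. The Smoothers

From now on $F$, $\dot F_a$ and $\tilde F_a$ have rows $n^{-1/2}M_n(U_{\theta_n,i})z_i$, $n^{-1/2}D_{a,i}$ and $n^{-1/2}\tilde D_{a,i}$. Fix $B<\infty$. A *candidate* is a pair $(t,\theta)$ with $t\le t_*$, $\theta\in\delta_t\mathbb Z^k$ and $|\theta-\theta_n|\le B\delta_t$. There are boundedly many at each stage and $O(\log N)$ in all. Write $\Pi=\Pi_{\theta,h_t}$, $\Pi_b=\Pi_{\theta,b}$ and $s_1=\min(s,2)$. The cubes are nested, so $\Pi_b\le\Pi$.

**Lemma 3.** *Under (C1) and (C2), with probability tending to one and uniformly over candidates,*
$$\|L_a\|_{op}\le Cb^{-1}\tau^{-1/2},\qquad |L_av|_\infty\le N^{o(1)}h_t^{d/2}|v|,\qquad |(I-\Pi_b)F|\le Cb^{s_1},$$
$$L_aF=\tilde F_a+o(1),\qquad (I-\Pi)F=\sum_a(\theta_n-\theta)_a\tilde F_a+o(\delta_t).$$

*Proof.* For $h\in\{h_t,b\}$ and a cube $\mathcal C$ of side $h$, consider the three averages
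$$(nh^d)^{-1}\sum_{i:\,U_{\theta,i}\in\mathcal C}\big(1,\ \psi_i\psi_i^T,\ \psi_i\tilde z_{j,i}^T\big).$$
Replacing $\theta$ by $\theta_0$ changes their expectations by $O(\delta_t/h)=o(\tau)$. Indeed, $f_U$ is bounded, $\psi$ is Lipschitz, and membership of $\mathcal C$ changes only when $U$ lies within $O(\delta_t)$ of its boundary. Since $s'>d/2$, we have $nh^d\ge N^\gamma$ for some $\gamma>0$. Bernstein's inequality and a union bound then place all these averages within $\tau$ of their expectations at $\theta_0$.

In particular, each cube contains at most $Cnh^d$ observations. The expectation of the third average at $\theta_0$ is zero. For the cube containing $u$, the Lebesgue differentiation theorem shows that the expectation of the second converges, as $h\to0$, to
$$\int_{[0,1]^d}\psi\psi^T\otimes f_U(u)\Omega(u).$$
This limit is positive definite for almost every $u$ under the law of $U$. Since $\tau\to0$, the fraction of observations in nonregular cubes is uniformly $o(1)$.

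Write $[v]$ for the matrix with rows $n^{-1/2}v_i^T$. Each regular fine cube contributes at most $Ch_t^d\tau$ to $|\Pi[\tilde z_j]|^2$. The other cubes contribute $o(1)$ in total, since $\tilde z_j$ is bounded. So $\Pi[\tilde z_j]=o(1)$.

Next approximate $B_j$ in $L^2$ by a fixed uniformly continuous function, which is nearly constant on each cube. The law of large numbers gives $(I-\Pi)[B_j(U)z]=o(1)$. Thus $(I-\Pi)[X_jz]=[\tilde z_j]+o(1)$. As $\partial_lM_n(U_i)$ varies by $O(h_t^{s_1-1})$ within a cube, and $\Pi$ acts cube by cube,
$$(I-\Pi)\dot F_a=\tilde F_a+o(1). \tag{S.9}$$
Expand $M_n(U_{\theta_n,i})$ about $U_{\theta,i}$, and approximate $M_n$ by a Taylor polynomial on each cube. The errors are $O(\delta_t^{s_1}+h_t^s)=o(\delta_t)$. With (S.9), this proves the expansion of $(I-\Pi)F$.

On a regular coarse cube, the coefficient vector fitted to $v$ has length at most $|v_{\mathcal C}|(nb^d\tau)^{-1/2}$, where $v_{\mathcal C}$ is the restriction of $v$ to that cube. This gives $\|\mathcal D_a\|_{op}\le Cb^{-1}\tau^{-1/2}$ and $|\mathcal D_av|_\infty\le N^{o(1)}n^{-1/2}|v|$. The projection $I-\Pi$ increases the maximum norm by a factor of at most $C(nh_t^d)^{1/2}$. Both bounds on $L_a$ follow.

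Finally, linear Taylor polynomials on coarse cubes approximate $F$ within $Cb^{s_1}$, because $|\theta-\theta_n|\le b^2$. This bounds $(I-\Pi_b)F$. On regular cubes $\mathcal D_a$ differentiates these polynomials exactly, so $|\mathcal D_aF-\dot F_a|\le Cb^{s_1-1}\tau^{-1/2}+o(1)=o(1)$. Now apply (S.9). ∎

### S4. Proofs of Theorems 1, 3 and 4

By invariance we may take $\Lambda_n=I$. We apply Lemma 2 conditionally on the covariates. The claims about $J_n$ in Theorem 1 follow from Lemma 1. Bounds in Steps 1 and 2 hold with probability tending to one.

*Step 1: the pilot.* The grid size and the rank of $P_\theta$ are $N^{o(1)}$. By Lemma 2(i), uniformly on the grid,
$$\mathcal L(\theta)=\mathrm{tr}R-\mathrm{tr}\{(I-P_\theta)R\}+O(N^{-1/4}).$$
Since $C^{-1}K\le R\le K$, the second trace lies between $C^{-1}\hat{\mathcal E}(\theta)$ and $\hat{\mathcal E}(\theta)$, where
$$\hat{\mathcal E}(\theta)=\mathrm{tr}\{F^T(I-P_\theta)F\}=\min_\Gamma\{|F-\mathbf Z_\theta\Gamma|^2+b_0^{p+2}|\Gamma|^2\}.$$
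At the grid point nearest to $\theta_n$, piecewise constant approximation gives $\hat{\mathcal E}\le Cb_0^2$.

The quantity $\hat{\mathcal E}$ is a function of $|F|^2$, $F^T\mathbf Z_\theta$ and $\mathbf Z_\theta^T\mathbf Z_\theta$, with Lipschitz constant $N^{o(1)}$. These are averages of i.i.d. terms of bounded Frobenius norm. By Chebyshev's inequality they are within $n^{-1/3}$ of their expectations on the whole grid. Hence $\hat{\mathcal E}(\theta)\ge\mathcal E_n(\theta)/2-N^{-1/4}$. Condition (C3) now gives $|\tilde\theta-\theta_n|\le Cb_0=o(\delta_0)$.

The same bounds apply in every working dimension. They give $\mathcal L_j\le\mathrm{tr}R+O(N^{-1/4})$ for all $j$, and $\mathcal L_d\ge\mathrm{tr}R-Cb_0^2$. Under the assumption of Theorem 4 they also give $\mathcal L_j\le\mathrm{tr}R-C^{-1}$ for $j<d$. Since $b_0^2=o(\tau)$ and $\tau\to0$, Theorem 4 follows.

*Step 2: one update.* All bounds here are uniform over candidates. Let $\bar R=\Pi_bR\Pi_b$, and define
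$$A_a=L_a\omega(\bar R),\qquad V_a=N^{1/2}\mathrm{tr}\{A_a^T(H-R)\}.$$
The matrices $A_a$ depend on the covariates only. Since $\Pi_b$ has rank $N^{o(1)}$ and $L_a=L_a\Pi_b$, Lemmas 2(i) and 3 give
$$|\hat R-\bar R|+|L_a^T(H-R)\Pi_b|\le N^{-0.3+o(1)},\qquad |\bar R-R|\le Cb^{s_1}. \tag{S.10}$$
The Lipschitz constant of $\omega$ is $O(\tau^{-2})$, and $\omega(0)=0$. Therefore
$$\mathrm{tr}\{\hat WL_a^T(H-R)\}=N^{-1/2}V_a+O(N^{-0.6+o(1)}).$$
Also $L_a\hat W$ and $A_a$ both equal $L_a\omega(R)+o(1)$, because $b^{s_1-1}$ is smaller than every power of $\tau$.

Put
$$g_0(\lambda)=\frac1{\lambda+c+\tau(1+\lambda)^2},\qquad g_1=\lambda g_0,\qquad g_2=\lambda(\lambda+c)g_0^2.$$
The singular value decomposition of $F$ gives $\omega(R)=F(I+G_n)g_0(G_n)F^T$. Both $g_1$ and $g_2$ lie in $[0,1]$. Using $L_aF=\tilde F_a+o(1)$, we obtain $|L_a\hat W|\le C/\tau$ and
$$L_a\hat WF(I+G_n)^{-1}=\tilde F_ag_1(G_n)+o(1), \tag{S.11}$$
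$$A_a\nu(R)^{1/2}=\tilde F_a(G_n+cI)^{1/2}g_0(G_n)F^T+o(1). \tag{S.12}$$

On bounded intervals, $g_1$ and $g_2$ have Lipschitz constant $O(1/\tau)$ and differ from $\lambda/(\lambda+c)$ by at most $C\min(1,\tau/\lambda)$. Moreover $|G_n-G|=O_p(N^{-1/2})$. Chebyshev's inequality and Lemma 1(ii) thus give
$$\mathrm{tr}\{\tilde F_ag_j(G_n)\tilde F_{a'}^T\}=(J_n)_{aa'}+o(1),\qquad j=1,2. \tag{S.13}$$
Replacing the factor $\hat R$ by $R$ in $\hat J$ costs $O(\tau^{-3/2}b^{s_1-1})$. So (S.11) and (S.13) imply $\hat J=J_n+o(1)$.

Since $L_a^T=L_a^T(I-\Pi)$, the quantity $\mathrm{tr}(\hat WL_a^TR)$ is the Frobenius inner product of the left side of (S.11) with $(I-\Pi)F$. Lemma 3 then gives $\Psi=J_n(\theta_n-\theta)+N^{-1/2}V+o(\delta_t)$. Consequently
$$\theta^+-\theta_n=N^{-1/2}\hat J^{-1}V+o(\delta_t). \tag{S.14}$$

*Step 3: the noise term.* If $\delta_t\ge N^{-1/4}$, then $N^{-1/2}V=o(\delta_t)$ by (S.10).

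Otherwise, write $A_a=\sum_\alpha(A_av_\alpha)v_\alpha^T$, with $v_\alpha$ an orthonormal basis of the range of $\Pi_b$. The vectors $u_\alpha=A_av_\alpha$ are orthogonal to the range of $\Pi$, which contains $\mathbf 1$ if $Z_1\equiv1$. By Lemma 3, $|F^Tu_\alpha|\le N^{o(1)}\delta_t\le N^{-1/5}$ and $|u_\alpha|_\infty\le\varepsilon$. So Lemma 2(ii) applies to bounded linear combinations $A$ of the $A_a$.

Such a combination satisfies $A=(I-\Pi)A\Pi$, whence $\mathrm{tr}(A^2)=0$. By (S.12) and (S.13), $J_n^{-1/2}V\to\mathcal N(0,I)$ along any sequence of these candidates. The inequality $\mathrm{pr}(|X|>x)\le(x/2)\int_{-2/x}^{2/x}(1-\mathrm{Re}\,Ee^{\mathrm itX})\,dt$ also gives, for covariates in an event of probability tending to one,
$$\mathrm{pr}(|V|>x\mid\text{covariates})\le Cx^{-2}+\varepsilon,\qquad x\ge1. \tag{S.15}$$

Now take two candidates at stage $t_*$, with matrices $A_a$ and $A_a'$. Since $cI\le C\nu(R)$,
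$$|\sigma^2(A_a-A_a')|\le C|(A_a-A_a')\nu(R)^{1/2}|^2=o(1)$$
by (S.12). Lemma 2(ii) shows that their vectors $V$ differ by $o_p(1)$.

*Step 4: the iteration.* Take $B=k^{1/2}+1$. By Step 1 the rounded pilot is a candidate. By (S.14), a candidate at stage $t$ leads to a candidate at stage $t+1$ if $|V|\le C^{-1}N^{1/2}\delta_t$.

Fix a large $x$, and sum (S.15) over the candidates with $xN^{-1/2}\le\delta_t<N^{-1/4}$. The sum is geometric apart from $O(\varepsilon\log N)$. Hence the iterates remain candidates until $\delta_t<xN^{-1/2}$, except with probability $Cx^{-2}+o(1)$.

At most $2+\log_2x$ stages remain. At each of them, (S.14) and (S.15), applied with a larger $B$, show that an error of order $O_p(N^{-1/2})$ is followed by another of that order. Since $x$ is arbitrary, the rounded iterate at stage $t_*$ is $\theta_n+O_p(N^{-1/2})$.

For large $B$, this iterate is therefore one of boundedly many candidates with probability close to one. Step 2 gives $\hat J-J_n\xrightarrow{p}0$, which is Theorem 3. By (S.14) and Step 3,
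$$N^{1/2}(\hat\theta-\theta_n)=J_n^{-1}V+o_p(1),$$
where $V$ is evaluated at the nonrandom lattice point nearest to $\theta_n$. Theorem 1 follows. ∎

### S5. Proof of Theorem 2

*Upper bound in (a).* For small $\eta$, every sequence in $\mathcal P_n(\eta,B)$ satisfies the conditions of Theorem 1, by Lemma 1(iv). The loss is bounded and continuous. So the risk of $\hat\theta$ along the sequence is at most $w^TJ(M)^{-1}w+o(1)$. Apply Lemma 1(iii).

*Lower bound in (a).*

*Step 1: a submodel.* Fix $\eta$ and $B$. It suffices to argue along subsequences on which $c$ converges and $J_n\to J_\infty$. By Lemma 1(i) and the Arzelà–Ascoli theorem, we may also assume
$$\|M_n-O_nM^*\|_{C^1}\le\eta/2.$$
Here $M^*$ is a fixed link with $k_0$ rows, $\|M^*\|_s\le L_0$, and $O_n$ has orthonormal columns. After a rotation, $\mu=M^*(U)z$ satisfies $E(\mu\mu^T)=\mathrm{diag}(\lambda_j)$. Note that $J(O_nM^*)=J(M^*)$, with the same $c$.

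Put $\alpha=J_\infty^{-1}w$, and compute $D$ and $\tilde D$ from $M^*$. Choose $M'$ with $\|M'\|_s<\infty$ such that $\dot\mu=D\alpha-M'(U)z$ is within $\eta$ of $\tilde D\alpha$ in $L^2$. By adding to $M'$ a constant matrix times $M^*$, we can arrange $E(\dot\mu\mu^T)=0$. This projection does not increase the distance to $\tilde D\alpha$.

For $|t|\le B/|\alpha|$, let
$$\theta_t=\theta_0+tN^{-1/2}\alpha,\qquad M_t=M^*-tN^{-1/2}M'.$$
Give $t$ the prior density proportional to $\cos^2(\pi|\alpha|t/2B)$. Let $\Phi$ be the $n\times k_0$ matrix with rows $M_t(U_{\theta_t,i})z_i$, and let $\dot\Phi$ be its derivative in $t$. The rows of $N^{1/2}\dot\Phi$ converge uniformly to $\dot\mu_i$.

We construct priors for the remaining parameters, with mass $1-o(1)$ on $\mathcal P_n(\eta,B)$, such that the average Fisher information for $t$ in the resulting mixture satisfies
$$\bar I\le\alpha^TJ(M^*)\alpha+C\eta+o(1). \tag{S.16}$$
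If $c\to0$, take the link $O_nM_t$ and $\Lambda=I$. The information tends to $E|\dot\mu|^2$, and (S.16) follows from Lemma 1(iii). Assume from now on that $c$ has a positive limit.

*Step 2: the prior.* With $m_l=n-l$, define
$$n_j=\frac{N\lambda_j}{\lambda_j+c},\qquad v_{lj}=\frac N{\lambda_j+c}\cdot\frac{1-n_j/n}{(m_l-n_j)(m_{l-1}-n_j)},\qquad \bar v_{lj}=\sum_{i\le l}v_{ij}.$$
Since $m_l-n_j\ge m_lc/(\lambda_j+c)$, we have $v_{lj}\le CN/m_l^2$. Telescoping gives
$$\bar v_{rj}=1,\qquad 1+\lambda_j\bar v_{lj}=\frac{m_l(1-n_j/n)}{m_l-n_j}.$$
Substitution then gives the identity
$$\frac{\lambda_j(m_{l-1}v_{lj})^2}{1+\lambda_j\bar v_{l-1,j}+\lambda_jm_{l-1}v_{lj}}=n_jv_{lj}\frac{m_{l-1}}{m_l}. \tag{S.17}$$

Let $\Gamma$ be $r\times k_0$ with independent $\mathcal N(0,v_{lj})$ entries, and put $Y^0=\Phi\Gamma^T+\Xi$. Generate the columns of $Y$ by
$$Y_l=Y_l^0+\sigma_l\sum_{i<l}\zeta_{li}Y_i,$$
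where the $\zeta_{li}$ are independent standard normal variables and the constants $\sigma_l$ are chosen below. This is model (2.1), with link $\Gamma M_t$ and a unit triangular $\Lambda$.

As $\sum_lv_{lj}^2\le C/N$, we have $\Gamma^T\Gamma\xrightarrow{p}I$. Write $\Gamma=O'O_n(\Gamma^T\Gamma)^{1/2}$ with $O'$ orthogonal. By normality, $O'$ can be absorbed in $\Lambda$. Thus the prior puts mass $1-o(1)$ on $\mathcal P_n(\eta,B)$.

*Step 3: the information.* Let $\Sigma_l=\mathrm{diag}_j(v_{lj})$. Given $t$, the covariates and the earlier columns, $Y_l$ is centered normal with covariance
$$\mathsf V_l=I+\Phi\Sigma_l\Phi^T+\sigma_l^2\sum_{i<l}Y_iY_i^T.$$
The Fisher information is the sum over $l$ of $\tfrac12E\,\mathrm{tr}\{(\mathsf V_l^{-1}\dot{\mathsf V}_l)^2\}$, where $\dot{\mathsf V}_l=\dot\Phi\Sigma_l\Phi^T+\Phi\Sigma_l\dot\Phi^T$.

The first $l-1$ columns of $Y$ and $Y^0$ span the same space. Let $Q$ project on its orthogonal complement, and put $m=m_{l-1}$. As $\sigma_l\to\infty$ with the earlier constants fixed,
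$$\mathsf V_l^{-1}\to\mathsf V^-=Q(I+Q\Phi\Sigma_l\Phi^TQ)^{-1}Q.$$
The $l$th term is dominated by $|\dot{\mathsf V}_l|^2$ and does not involve later constants. Choosing $\sigma_2,\sigma_3,\dots$ successively, we can therefore bring its prior average within $n^{-2}$ of that of $EI_l$, where
$$I_l=\mathrm{tr}(\dot\Phi^T\mathsf V^-\dot\Phi\,\Sigma_l\Phi^T\mathsf V^-\Phi\Sigma_l)+\mathrm{tr}\{(\Sigma_l\Phi^T\mathsf V^-\dot\Phi)^2\}.$$

Set $\mathsf X=m\Sigma_l$ and
$$P_{00}=\Phi^TQ\Phi/m,\qquad P_{01}=N^{1/2}\Phi^TQ\dot\Phi/m,\qquad P_{11}=N\dot\Phi^TQ\dot\Phi/m.$$
We have $\mathsf V^-\le Q$ and $\Phi^T\mathsf V^-=(I+P_{00}\mathsf X)^{-1}\Phi^TQ$. Hence
$$NI_l\le\mathrm{tr}\big[P_{11}\{\mathsf X-(\mathsf X^{-1}+P_{00})^{-1}\}\big]+\|\mathsf X\|_{op}^2|P_{01}|^2. \tag{S.18}$$

Apply Lemma 2(i) to the first $l-1$ columns of $Y^0$, conditionally on $\Gamma$ and the covariates. The Gram matrix of the first $l-1$ rows of $\Gamma$ is $\mathrm{diag}(\bar v_{l-1,j})+O_p(N^{-1/2})$. Together with $E(\dot\mu\mu^T)=0$, this gives
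$$P_{00}-\mathrm{diag}\Big(\frac{\lambda_j}{1+\lambda_j\bar v_{l-1,j}}\Big)\to0,\qquad P_{01}\to0,\qquad P_{11}\to E(\dot\mu\dot\mu^T),$$
in probability along every sequence of $(l,t)$.

These limits also hold in $L^2$. Indeed, the signal has rank at most $k_0$, so the first $l-1$ columns span at least $l-1-k_0$ independent pure noise columns. Thus $Q$ is dominated by a uniformly distributed projection of rank at most $m+k_0$, independent of the covariates. The quadratic forms of that projection in unit vectors have beta laws, so all moments of $P_{00},P_{01},P_{11}$ are bounded.

The expression in braces in (S.18) vanishes at $P_{00}=0$ and is Lipschitz in $P_{00}$ with constant $\|\mathsf X\|_{op}^2$. Moreover $\sum_l\|\mathsf X\|_{op}^2\le CN$. Summing (S.18) and using (S.17),
$$\bar I\le\sum_j\frac{\lambda_j}{\lambda_j+c}E(\dot\mu_j^2)+o(1).$$
This proves (S.16).

*Step 4: conclusion.* The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $t$ below by the reciprocal of $\bar I$ plus the information of the prior. The latter is $\pi^2|\alpha|^2/B^2$. Hence the Bayes risk for $N^{1/2}w^T(\theta_t-\theta_0)=t\,w^T\alpha$ is at least
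$$\frac{(w^T\alpha)^2}{\bar I+\pi^2|\alpha|^2/B^2}.$$
After an estimate of this quantity is clipped to $[-B,B]$, its squared error is at most the truncated loss of the original estimate. So the prior mass outside $\mathcal P_n(\eta,B)$ contributes $o(1)$.

We have $w^T\alpha=\alpha^TJ_\infty\alpha=w^TJ_\infty^{-1}w$. Let $B\to\infty$ and then $\eta\to0$. By (S.16) and Lemma 1(iii), whose bounds do not depend on the subsequence, part (a) follows.

*Proof of (b).* After a permutation of the responses, the fixed link $M^*$ occupies the last $k_0$ rows. The first $r-k_0$ columns $\Xi_0$ of the data are then pure noise. Choose $\Lambda$ at random so that it adds independent $\mathcal N(0,\sigma^2)$ multiples of these columns to each of the last $k_0$.

Given $\Xi_0$ and the covariates, the last columns are independent normal vectors with covariance $I+\sigma^2\Xi_0\Xi_0^T$. As $\sigma\to\infty$, its inverse tends to the projection orthogonal to $\Xi_0$, whose expectation is $(n-r+k_0)_+I/n$. The Kullback–Leibler divergence between the mixtures at $\theta'$ and $\theta''$ therefore tends to
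$$\tfrac12(n-r+k_0)_+\,E|M^*(U_{\theta'})z-M^*(U_{\theta''})z|^2\le C.$$
The two error probabilities of any test sum to at least $\tfrac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Applying this to the test that selects the parameter nearer to $\check\theta$ proves (b). ∎
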